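\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\A{\mathcal{A}}
\def\H{\mathcal{H}}
\def\Id{\mathcal{I}}
\def\X{\bm{X}}
\def\Y{\bm{Y}}
\def\Z{\bm{Z}}
\def\W{\bm{W}}
\def\D{\bm{D}}
\def\G{\bm{G}}
\def\U{\bm{U}}
\def\e{\bm{e}}
\def\y{\bm{y}}
\def\z{\bm{z}}
\def\uu{\bm{u}}
\def\vv{\bm{v}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Iterative Hard Thresholding above the True CP-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Hard Thresholding recovers a low-rank matrix under any restricted isometry constant $\delta<1$, provided that it thresholds at a large enough multiple of the true rank. For tensors of low CANDECOMP/PARAFAC (CP) rank, the known analysis contracts at rate $2\delta$ and stops at $\delta=1/2$. We ask whether thresholding above the true rank helps here as well. For every fixed order it does: a thresholding rank that is polynomial in the true rank and independent of the dimensions gives linear convergence for any given $\delta<1$. For real tensors and $\delta$ near one, however, no thresholding rank works for all orders, even when the target has rank one. Both facts come from a dichotomy in low-rank approximation. In fixed order, every unit tensor of rank $s$ is within $o(1)$ of rank $s-1$ as $s\to\infty$. In order $O(s^5)$, there are real unit tensors of rank $s$ whose distance from rank $s-1$ exceeds an absolute constant. We also find the exact rank-$k$ approximation error, for all $k$, of the real tensor that multiplies $d$ complex numbers.
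\end{abstract}

\section{Introduction}

A basic task in compressive sensing is to reconstruct a sparse vector or a low-rank matrix $\X$ from measurements $\y=\A(\X)+\z$, where $\A$ is linear and $\z$ is noise. Iterative Hard Thresholding (IHT) \cite{BD,JMD} starts from $\X^0=\bm 0$ and repeats
\begin{equation}\label{eq:iht}
\W^j=\X^j+\A^*(\y-\A(\X^j)),\qquad \X^{j+1}=\H_s(\W^j),
\end{equation}
where $\H_s$ retains the $s$ largest entries or singular values. Its analysis rests on the restricted isometry property, under which $\A$ changes the squared norm of a low-rank matrix by a factor between $1-\delta$ and $1+\delta$.

The thresholding rank $s$ need not equal the true rank $r$. Jain, Tewari and Kar \cite{JTK} showed that a large ratio $s/r$ compensates for arbitrarily poor conditioning of $\A$. Sharp forms of this principle are due to Shen and Li \cite{SL} and to Liu and Barber \cite{LB}. The estimate in \cite{LB} makes \eqref{eq:iht} contract by the factor $\delta/(1-\frac12\sqrt{r/s})$, so every $\delta<1$ is admissible once $s\geq r/(1-\delta)^2$. This matters for correlated measurements, where collecting more data does not make $\delta$ small. Chen, Raskutti and Yuan \cite{CRY} carried the principle over to the Tucker rank and to ranks of slices. In all of these models, an object with many components has some that are small and can be discarded cheaply.

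\subsection{Extension to the CP-rank}

Let $\Sigma_k\subset\R^{n_1\times\dots\times n_d}$ be the set of sums of $k$ real product tensors $\bm x_1\otimes\dots\otimes\bm x_d$, that is, the tensors of CP-rank at most $k$, with $\Sigma_0=\{\bm 0\}$. We write
$$
\Delta_k(\W)=\inf_{\Y\in\Sigma_k}\|\W-\Y\|_F .
$$
The infimum need not be attained \cite{dSL}. We therefore call $\H_s$ a thresholding operator with \emph{tolerance} $\xi$ if
\begin{equation}\label{eq:tol}
\H_s(\W)\in\Sigma_s\quad\text{and}\quad\|\W-\H_s(\W)\|_F^2\leq\Delta_s(\W)^2+\xi^2 .
\end{equation}
The iteration \eqref{eq:iht} with such an operator is tensor IHT (TIHT).

Building on \cite{RSS}, Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ} studied TIHT for the set $S_{r,R}$ of unit tensors in $\Sigma_r$ whose factors have norm at most $R$, using the approximation algorithm of \cite{SWZ} to threshold. Under \eqref{eq:tol}, the argument of \cite{RSS,GLMNQ} gives, for $\X\in\Sigma_r$ and any $s\geq r$,
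\begin{equation}\label{eq:old}
\|\X^{j+1}-\X\|_F\leq 2\delta\|\X^j-\X\|_F+2\sqrt{1+\delta}\,\|\z\|_2+\xi .
\end{equation}
This is a contraction only for $\delta<1/2$. In \cite{GLMNQ}, a thresholding output of higher rank is mentioned as a price paid for efficiency. We ask whether it is also a benefit: does the factor $2$ in \eqref{eq:old} approach $1$ as $s$ grows?

The matrix argument is not available. When the factor bound $R$ is large, all the terms of a CP-decomposition can be much larger than their sum, and none of them can simply be deleted. The simplest measure of what can be discarded is
$$
\gamma(s,d)=\sup\{\Delta_{s-1}(\Z):\ \Z\in\Sigma_s\text{ has order }d,\ \|\Z\|_F=1\},
$$
where the dimensions are arbitrary. For matrices $\gamma(s,2)=s^{-1/2}$. Eisenmann and Uschmajew \cite{EU} proved that $\gamma(2,d)^2=1-(1-1/d)^{d-1}$. We know of no earlier result that decides whether $\gamma(s,d)\to0$ as $s\to\infty$, either for $d=3$ or uniformly in $d$.

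\subsection{Contributions and Organization}

We show that the two limits behave differently:
$$
\lim_{s\to\infty}\gamma(s,d)=0\quad\text{for every }d,\qquad\text{but}\qquad\inf_{s}\,\sup_d\,\gamma(s,d)>0 .
$$
TIHT follows the same pattern. In fixed order, the factor $2$ can be replaced by any number above $1$, with $s$ independent of the dimensions. In high order, TIHT can remain almost orthogonal to its target forever, however large the ratio $s/r$. These results concern the iteration itself. We make no claim about the cost of thresholding, which is NP-hard in general \cite{HL}.

Section \ref{sec:main} contains the results for fixed order, Theorems \ref{thm:prune} and \ref{thm:conv}. Section \ref{sec:gap} proves the lower bound on $\gamma$ in Theorem \ref{thm:gap}, and computes all the approximation errors of one tensor in Theorem \ref{thm:binom}. Section \ref{sec:fail} turns these two examples into failures of TIHT, and Section \ref{sec:conclude} lists what remains open.

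\section{Main Results for TIHT in Fixed Order}\label{sec:main}

We use the following form of the tensor restricted isometry property (TRIP).

\begin{definition}
The operator $\A$ satisfies the TRIP on $\Sigma_k$ with parameter $\delta$ if
$$
\big|\,\|\A(\X)\|_2^2-\|\X\|_F^2\,\big|\leq\delta\|\X\|_F^2\quad\text{for all }\X\in\Sigma_k .
$$
\end{definition}

We impose no bound on the factors, since normalized differences of iterates would not inherit one. Covering estimates for random measurements are available without such a bound \cite{ZK}.

Our first result lowers the rank by merging terms. A small perturbation pushes a group of terms into a tensor product of low-dimensional subspaces, where fewer terms suffice. The proof combines the error estimate of the higher order SVD \cite{DDV} with a pigeonhole argument over scales, as in regularity lemmas.

\begin{theorem}[Removing terms in fixed order]\label{thm:prune}
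Let $d\geq2$ and $r,T\geq1$ be integers, and let $s\geq(r+1)^{d^T}$. For every order-$d$ tensor $\Z\in\Sigma_s$ there is $\Z'\in\Sigma_{s-r}$ with
$$
\|\Z-\Z'\|_F^2\leq\frac dT\,\Delta_r(\Z)^2 .
$$
In particular, $\gamma(s,d)^2\leq d/\lfloor\log_d\log_2s\rfloor$ for $s\geq2^d$.
\end{theorem}

\begin{proof}
Let $M_j$ be the $n_j\times n_j$ Gram matrix of the mode-$j$ unfolding of $\Z$. Let $\lambda_{j,1}\geq\lambda_{j,2}\geq\cdots$ be its eigenvalues, continued by zeros. Unfoldings of tensors in $\Sigma_r$ have rank at most $r$, so $\sum_{l>r}\lambda_{j,l}\leq\Delta_r(\Z)^2$ for each $j$. Put $h_t=(r+1)^{d^t}$. The $T$ intervals $(h_t,h_{t+1}]$ with $0\leq t<T$ are disjoint and lie above $r$. Hence one of them, say $(h,h^d]$, satisfies
$$
\sum_{j=1}^d\ \sum_{h<l\leq h^d}\lambda_{j,l}\leq\frac dT\,\Delta_r(\Z)^2 .
$$

Write $\Z$ as a sum of $s$ product tensors, allowing zeros, and select any $h^d\leq s$ of them. Let $V_j$ be the span of their mode-$j$ factors, so that $\dim V_j\leq h^d$. Take an orthonormal eigenbasis of the compression of $M_j$ to $V_j$, in order of decreasing eigenvalue. Let $P_j$ be the orthogonal projection, acting in mode $j$, onto the span of all but the first $h$ of these vectors. By Cauchy interlacing, $\|P_j\Z\|_F^2\leq\sum_{h<l\leq h^d}\lambda_{j,l}$.

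Set $\Z'=\prod_j(\Id-P_j)\Z$. The $P_j$ are commuting orthogonal projections, so $\|\Z-\Z'\|_F^2\leq\sum_j\|P_j\Z\|_F^2$, which is the required bound. The map $\prod_j(\Id-P_j)$ sends product tensors to product tensors. It sends the selected terms into a tensor product of $d$ spaces of dimension at most $h$, where every tensor has rank at most $h^{d-1}$. Thus $\Z'$ has rank at most $s-h^d+h^{d-1}\leq s-r$.
\end{proof}

The bound involves $\Delta_r(\Z)$, which tends to zero as $\Z$ approaches a target of rank $r$. This is what allows linear convergence.

\begin{theorem}[TIHT above the true rank]\label{thm:conv}
Let $0<\eta\leq1$, $T=\lceil256\,d/\eta^4\rceil$ and $s\geq(r+1)^{d^T}$. Let $\X\in\Sigma_r$ have order $d$, let $\A$ satisfy the TRIP on $\Sigma_{3s}$ with parameter $\delta$, and let $\y=\A(\X)+\z$. Then the iterates of TIHT with tolerance $\xi$ satisfy
$$
\|\X^{j+1}-\X\|_F\leq(1+\eta)\Big(\delta\|\X^j-\X\|_F+\sqrt{1+\delta}\,\|\z\|_2\Big)+\frac{2\xi}{\sqrt\eta}.
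$$
For any $\delta<1$, the choice $\eta=1-\delta$ therefore gives linear convergence up to an error $C_\delta(\|\z\|_2+\xi)$.
\end{theorem}

\begin{proof}
Put $t=\eta/4$, $\Z=\X^{j+1}$, $E=\|\Z-\X\|_F$ and $B=\delta\|\X^j-\X\|_F+\sqrt{1+\delta}\,\|\z\|_2$. Since $\Delta_r(\Z)\leq E$, Theorem \ref{thm:prune} gives $\Z'\in\Sigma_{s-r}$ with $\|\Z-\Z'\|_F\leq t^2E$. The tensor $\Y=(1-t)\Z'+t\X$ lies in $\Sigma_s$, and
$$
\|\Y-\X\|_F\leq(1-t+t^2)E,\qquad\|\Z-\Y\|_F\leq(t+t^2)E .
$$
The span of $\X,\X^j,\Z,\Z'$ is contained in $\Sigma_{3s}$, so the compression of $\Id-\A^*\A$ to this span has norm at most $\delta$. As $\W^j-\X=(\Id-\A^*\A)(\X^j-\X)+\A^*\z$, we obtain
$$
\langle\W^j-\X,\Z-\Y\rangle\leq B\,\|\Z-\Y\|_F .
$$
By \eqref{eq:tol}, $\|\W^j-\Z\|_F^2\leq\|\W^j-\Y\|_F^2+\xi^2$. Expanding both sides around $\X$ gives
$$
(2t-3t^2)E^2\leq E^2-\|\Y-\X\|_F^2\leq2(t+t^2)BE+\xi^2 .
$$
Since $t\leq1/4$, it follows that
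$$
E\leq\frac{2+2t}{2-3t}\,B+\frac{\xi}{\sqrt{2t-3t^2}}\leq(1+4t)B+\frac{\xi}{\sqrt t}.
$$
For $\eta=1-\delta$, the contraction factor is $1-(1-\delta)^2<1$.
\end{proof}

The range $\delta<1$ cannot be enlarged, since $\A=0$ has $\delta=1$. Both proofs also work over $\C$.

\section{Tensors with No Small Term}\label{sec:gap}

Let $\e_0,\e_1$ be the standard basis of $\R^2$. We index the entries of a tensor in $(\R^2)^{\otimes d}$ by the set $S\subset[d]=\{1,\dots,d\}$ of modes that carry $\e_1$. The \emph{Dicke tensor} $\D_{d,k}$ is the unit tensor with entries $\binom dk^{-1/2}$ for $|S|=k$ and zero otherwise.

The $l$th derivative of $(\e_0+t\e_1)^{\otimes d}$ at $t=0$ is a nonzero multiple of $\D_{d,l}$ for $l\leq d$. Finite differences therefore show that
\begin{equation}\label{eq:border}
\text{each }\D_{d,l}\text{ with }l\leq k\text{ is a limit, as }t\to0,\text{ of tensors in }\operatorname{span}\{(\e_0+pt\e_1)^{\otimes d}:p=0,\dots,k\}.
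\end{equation}
In particular $\Delta_{k+1}(\D_{d,k})=0$. With one term fewer, a fixed part of the norm is lost.

\begin{theorem}[A constant gap between consecutive ranks]\label{thm:gap}
There are absolute constants $c_0,C_0>0$ such that
$$
\Delta_k(\D_{d,k})\geq c_0\qquad\text{for all }k\geq1\text{ and }d\geq C_0k^5 .
$$
Consequently, $\gamma(s,d)\geq c_0$ whenever $d\geq C_0s^5$.
\end{theorem}

Given $k$ real product tensors, we will construct a linear functional that vanishes on them and is large on $\D_{d,k}$. We first solve a model problem in one variable. It is suggested by the familiar limit in which Dicke tensors become the monomials of the Fock space \cite{Zhu}. For $F(z)=\sum_lF_lz^l$, the Fock norm is $\|F\|_{\mathcal F}^2=\sum_ll!\,|F_l|^2$. Multiplication by $z$ is adjoint to differentiation in this norm, so every polynomial $F$ and real $\alpha$ satisfy
\begin{equation}\label{eq:div}
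\|(z-\alpha)F\|_{\mathcal F}^2=\|F\|_{\mathcal F}^2+\|F'-\alpha F\|_{\mathcal F}^2\geq\|F\|_{\mathcal F}^2 .
\end{equation}
In this section, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{lemma}\label{lem:fock}
There are absolute constants $0<c_1\leq1\leq C_1$ with the following property. Every monic polynomial $q$ of degree $k\geq1$ with only real roots divides a nonzero complex polynomial $F$ such that $\deg F\leq C_1k$ and $\sqrt{k!}\,|F_k|\geq c_1\|F\|_{\mathcal F}$.
\end{lemma}

\begin{proof}
After rescaling the variable by $\sqrt k$, the goal is $|F_k|\geq c\|F\|$, where
$$
\|F\|^2=\sum_lw_l|F_l|^2=\kappa_k\int_\C|F(z)|^2e^{-k(|z|^2-1)}\,dA(z),\qquad w_l=\frac{l!\,k^{k-l}}{k!},\quad\kappa_k=\frac{k^{k+1}e^{-k}}{\pi\,k!}\leq\sqrt k .
$$
Here $dA$ is area measure. Note that $w_k=1$, $w_{k-l}\leq e^l$ and $w_{k+l}\leq(l+1)!$.

Let $a_1,\dots,a_k$ be the rescaled roots, and write $q=\prod_i(z-a_i)$. Call a root \emph{small} if $|a_i|\leq1/4$ and \emph{large} otherwise. Let $\sigma$ be the sum of the small roots and $\nu$ the number of large roots. Replacing $z$ by $-z$ if necessary, we assume $\sigma\leq0$. Put
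$$
\Lambda=|\sigma|+\sum_{\text{small}}a_i^2+\nu\leq k .
$$
We distinguish two cases, separated by an absolute constant $\Lambda_0$ that is fixed in the second case.

\medskip\noindent\emph{Case 1: $\Lambda\leq\Lambda_0$.} Let $Q=q/\prod_{\text{large}}(1+|a_i|)$ and $Q^\flat(w)=w^kQ(1/w)=\sum_lQ_{k-l}w^l$. For real $a$ we have $|1-aw|\leq\exp(-a\re w+a^2|w|^2/2)$. Using this for the small roots gives $|Q^\flat|\leq e^{8\Lambda_0}$ on $|w|=4$, and so $|Q_{k-l}|\leq e^{8\Lambda_0}4^{-l}$.

Since the roots are real, $|Q^\flat(\ii)|\geq2^{-\nu/2}$. Hence some $l_0\in\{0,\dots,k\}$ has $|Q_{k-l_0}|\geq2^{-\Lambda_0/2-l_0-1}$. Comparison with the upper bound shows that $l_0$ is bounded in terms of $\Lambda_0$. The polynomial $F=z^{l_0}Q$ has degree at most $2k$, its coefficient $F_k=Q_{k-l_0}$ is bounded away from zero, and
$$
\|F\|^2\leq e^{16\Lambda_0}(l_0+1)!\sum_{l\geq0}(e/16)^l .
$$
This settles the first case.

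\medskip\noindent\emph{Case 2: $\Lambda>\Lambda_0$.} We add up about $\sqrt\Lambda$ almost orthogonal multiples of $q$, each of which peaks at a point of the arc
$$
\Gamma=\{\zeta:\ |\zeta|=1,\ \im\zeta>0,\ 1/32\leq\re\zeta\leq1/16\}.
$$
For $\zeta\in\Gamma$ we have $|\zeta-a_i|\geq\im\zeta\geq3/4$. We claim that
\begin{equation}\label{eq:slack}
K_\zeta:=\sum_{i=1}^k\big(1-|\zeta-a_i|^{-2}\big)\geq\Lambda/33 .
\end{equation}
Indeed, with $x=\re\zeta$ and $t=a_i(a_i-2x)$, the $i$th summand is $t/(1+t)$. A large root has $t\geq1/32$ and contributes at least $1/33$. A small root contributes $t-t^2/(1+t)\geq a_i^2/2-2xa_i$. Finally $-2x\sigma\geq|\sigma|/16$, which proves \eqref{eq:slack}.

Using Weierstrass factors, define
$$
\Phi_\zeta(z)=e^{k(\bar\zeta z-1)}\prod_{i=1}^k\omega_ie^{1-\omega_i},\qquad\omega_i=\frac{z-a_i}{\zeta-a_i}.
$$
The inequality $|\omega|\leq e^{|\omega|-1}$ gives $|\omega e^{1-\omega}|^2\leq\exp(|\omega-1|^2-(|\omega|-1)^2)$. Therefore
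$$
|\Phi_\zeta(z)|^2e^{-k(|z|^2-1)}\leq\exp\Big(-K_\zeta|z-\zeta|^2-\sum_i(|\omega_i|-1)^2\Big).
$$
For a small root, the identity $\omega_i-z/\zeta=a_i(z-\zeta)/(\zeta(\zeta-a_i))$ shows that
$$
(|z|-1)^2\leq2(|\omega_i|-1)^2+4a_i^2|z-\zeta|^2 .
$$
For a large root we use $(|z|-1)^2\leq|z-\zeta|^2$. Summing gives $k(|z|-1)^2\leq2\sum_i(|\omega_i|-1)^2+4\Lambda|z-\zeta|^2$. Together with \eqref{eq:slack}, this yields
\begin{equation}\label{eq:env}
|\Phi_\zeta(z)|^2e^{-k(|z|^2-1)}\leq\exp\Big(-\frac{k(|z|-1)^2+\Lambda|z-\zeta|^2}{165}\Big)\qquad\text{for all }z\in\C .
\end{equation}

We next bound inner products. For $\zeta,\zeta'\in\Gamma$ we have $|z-\zeta|^2+|z-\zeta'|^2\geq\frac12|z-\zeta|^2+\frac14|\zeta-\zeta'|^2$. In polar coordinates $z=\rho\zeta e^{\ii\phi}$ with $|\phi|\leq\pi$, we also have $|z-\zeta|\geq|\phi|/\pi$. When we integrate using \eqref{eq:env}, the radial integral is at most $Ck^{-1/2}$ and the angular integral is at most $C\Lambda^{-1/2}$. Since $\kappa_k\leq\sqrt k$,
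\begin{equation}\label{eq:gram}
|\langle\Phi_\zeta,\Phi_{\zeta'}\rangle|\leq C\Lambda^{-1/2}e^{-c\Lambda|\zeta-\zeta'|^2}.
\end{equation}

We now estimate the $k$th coefficient of $\Phi_\zeta$ by Laplace's method. Put $\beta_i=\zeta/(\zeta-a_i)$, so $|\beta_i|\leq4/3$. For complex $|\phi|\leq1/4$ we have $\Phi_\zeta(\zeta e^{\ii\phi})e^{-\ii k\phi}=e^{\Psi(\phi)}$, where $\Psi(\phi)=\sum_i\psi(\beta_i,\phi)$ and
$$
\psi(\beta,\phi)=(1-\beta)(e^{\ii\phi}-1)-\ii\phi+\log\big(1+\beta(e^{\ii\phi}-1)\big).
$$
The function $\psi$ is holomorphic and bounded for $|\beta|\leq2$ and $|\phi|\leq1/4$. It satisfies $\psi(1,\phi)=\psi(\beta,0)=\partial_\phi\psi(\beta,0)=0$. A small root therefore contributes $(a_i/\zeta)\,\partial_\beta\psi(1,\phi)+O(a_i^2)$ to $\Psi$, and a large root contributes $O(1)$. Hence $|\Psi|\leq C\Lambda$ on the disc, and Cauchy's estimates give
$$
\Psi(\phi)=-A\Lambda\phi^2+O(\Lambda|\phi|^3)\quad\text{for }|\phi|\leq1/8,\qquad|A|\leq C .
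$$
By \eqref{eq:env}, $|\Phi_\zeta(\zeta e^{\ii\phi})|\leq e^{-c\Lambda\phi^2}$ for real $|\phi|\leq\pi$, which forces $\re A\geq c$. It follows that $|e^{\Psi(\phi)}-e^{-A\Lambda\phi^2}|\leq C\Lambda|\phi|^3e^{-c\Lambda\phi^2}$ for real $|\phi|\leq1/8$. Thus
$$
2\pi\zeta^k(\Phi_\zeta)_k=\int_{-\pi}^\pi\Phi_\zeta(\zeta e^{\ii\phi})e^{-\ii k\phi}\,d\phi=\sqrt{\frac{\pi}{A\Lambda}}+O(\Lambda^{-1}).
$$
We fix $\Lambda_0$ large enough that $|(\Phi_\zeta)_k|\geq c\Lambda^{-1/2}$ for all $\zeta\in\Gamma$.

Choose between $c\sqrt\Lambda$ and $\sqrt\Lambda$ points of $\Gamma$ at angular spacing $\Lambda^{-1/2}$. Let $F$ be the sum of the corresponding $\Phi_\zeta$, each multiplied by the unimodular number that makes its $k$th coefficient positive. Then $F_k\geq c$, while \eqref{eq:gram} gives $\|F\|\leq C$.

It remains to make $F$ a polynomial. We have $\Phi_\zeta(z)=e^{\tau(z-\zeta)}q(z)/q(\zeta)$ with $|\tau|\leq3k$, and $|q(z)/q(\zeta)|\leq e^{2k|z-\zeta|}$. Replace the exponential by its Taylor polynomial of degree $Lk$ in $\tau(z-\zeta)$. This changes $\Phi_\zeta(z)$ by at most $2^{-Lk}e^{8k|z-\zeta|}$, and so changes $F$ by at most $\sqrt k\,2^{-Lk}e^{Ck}$ in norm. For a large absolute integer $L$, the bounds on $|F_k|$ and $\|F\|$ survive up to a factor $2$.
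\end{proof}

The terms of an approximation to $\D_{d,k}$ need not be symmetric. The next lemma handles arbitrary terms whose factors are close to $\e_0$. In it and in the proof of Theorem \ref{thm:gap}, $(\bm P,\Y)=\sum_SP_SY_S$ denotes the bilinear pairing.

\begin{lemma}\label{lem:transfer}
Let $N\geq(C_1k)^2$, and let $\U_i=\bigotimes_{j=1}^N(\e_0+a_{ij}\e_1)$ for $i\in[k]$, where the $a_{ij}$ are real and $|a_{ij}|\leq\varepsilon:=c_1/(4k)$. Then there is a complex unit tensor $\bm P$ with $(\bm P,\U_i)=0$ for all $i$ and $|(\bm P,\D_{N,k})|\geq c_1/5$.
\end{lemma}

\begin{proof}
Put $b_{ij}=a_{ij}/\sqrt N$, $\alpha_i=\sum_jb_{ij}$ and $q(z)=\prod_i(z-\alpha_i)$. Let $F=qg$ be given by Lemma \ref{lem:fock}, with $\|F\|_{\mathcal F}=1$. Writing $x^S=\prod_{j\in S}x_j$, define $\bm P$ by
$$
\sum_SP_Sx^S=\sum_{\pi:[k]\hookrightarrow[N]}\ \prod_{i=1}^k\frac{x_{\pi(i)}-a_{i\pi(i)}}{\sqrt N}\sum_{T\subset[N]\setminus\pi([k])}\frac{|T|!\,g_{|T|}}{N^{|T|/2}}\,x^T ,
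$$
where $\pi$ runs over injections. Every summand vanishes at $x=(a_{i1},\dots,a_{iN})$, so $(\bm P,\U_i)=0$.

Clearly $P_S=0$ for $|S|>\deg F$. For $|S|=l\leq\deg F$, group the terms according to the set $I\subset[k]$ of factors that contribute their constant. This gives
$$
P_S=N^{-l/2}\,l!\,(q_Sg)_l,\qquad q_S(z)=\sum_{I\subset[k]}z^{k-|I|}\sum_{\pi:I\hookrightarrow[N]\setminus S}\ \prod_{i\in I}(-b_{i\pi(i)}).
$$
The indicator that a map $\pi$ is injective equals the sum of $\sgn\rho$ over the permutations $\rho$ with $\pi\circ\rho=\pi$. Inserting this, we get
$$
q_S(z)=\sum_{\rho\in\mathfrak S_k}\sgn\rho\prod_{i:\,\rho(i)=i}\Big(z-\alpha_i+\sum_{j\in S}b_{ij}\Big)\prod_{\substack{O\text{ cycle of }\rho\\|O|\geq2}}\ \sum_{j\notin S}\ \prod_{i\in O}(-b_{ij}).
$$
Here $|\sum_{j\in S}b_{ij}|\leq\varepsilon$ because $l\leq\sqrt N$. The factor belonging to a cycle $O$ has modulus at most $N(\varepsilon/\sqrt N)^{|O|}\leq\varepsilon^{|O|}$. Consequently,
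$$
q_Sg=F+\sum_{\emptyset\neq J\subset[k]}c_{J,S}\,F^J,\qquad F^J=\frac{F}{\prod_{i\in J}(z-\alpha_i)},\qquad|c_{J,S}|\leq|J|!\,\varepsilon^{|J|}.
$$
Thus $|(q_Sg)_l-F_l|\leq E_l:=\sum_{J\neq\emptyset}|J|!\,\varepsilon^{|J|}|(F^J)_l|$, uniformly in $S$. By \eqref{eq:div} we have $\|F^J\|_{\mathcal F}\leq1$, so
$$
\Big(\sum_ll!\,E_l^2\Big)^{1/2}\leq\sum_{t\geq1}(k\varepsilon)^t\leq\frac{c_1}2 .
$$
Since $\binom Nl\,l!\leq N^l$, we obtain $\|\bm P\|_F^2\leq\sum_ll!\,(|F_l|+E_l)^2\leq9/4$. Since $\binom Nk\,k!\geq N^k/2$, we also obtain
$$
|(\bm P,\D_{N,k})|\geq\sqrt{k!/2}\;(|F_k|-E_k)\geq\frac{c_1}{2\sqrt2}.
$$
Normalizing $\bm P$ completes the proof.
\end{proof}

Terms that are far from $\e_0^{\otimes d}$ can be eliminated by using only a few modes.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $L$ be a large absolute integer, let $B=L^2k^3$, and assume $d\geq2L^2k^5$. Let $\Y$ be a linear combination of tensors $\bigotimes_j\uu_{ij}$, $i\in[k]$, with real unit factors. Put $p_{ij}=\langle\uu_{ij},\e_1\rangle^2$. For $i=1,\dots,k$ in turn, let $J_i$ consist of the $B$ modes outside $J_1\cup\dots\cup J_{i-1}$ with the largest values of $p_{ij}$. Let $J_0$ be the set of the remaining $N=d-kB\geq L^2k^5$ modes.

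Call $i$ \emph{far} if $\sum_{j\in J_i}p_{ij}\geq Lk$. In that case let $\bm w_i$ be the projection of $\e_0^{\otimes J_i}$ onto the orthogonal complement of $\bigotimes_{j\in J_i}\uu_{ij}$. Then
$$
\|\bm w_i-\e_0^{\otimes J_i}\|_F=\prod_{j\in J_i}\sqrt{1-p_{ij}}\leq e^{-Lk/2}.
$$
If $i$ is not far, set $\bm w_i=\e_0^{\otimes J_i}$. The choice of $J_i$ then gives $p_{ij}\leq1/(Lk^2)$ for all $j\in J_0$, so $\uu_{ij}$ is proportional to $\e_0+a_{ij}\e_1$ with $|a_{ij}|\leq c_1/(4k)$. Apply Lemma \ref{lem:transfer} on $J_0$ with these $a_{ij}$, taking $a_{ij}=0$ for far $i$.

The tensor $\bm Q=\bm P\otimes\bm w_1\otimes\dots\otimes\bm w_k$ has norm at most one. It annihilates every term, so $(\bm Q,\Y)=0$. Contracting $\D_{d,k}$ with $\e_0$ in all modes outside $J_0$ gives $\D_{N,k}$ times the square root of $\binom Nk/\binom dk\geq1-k^2B/d\geq1/2$. For large $L$ we conclude that
$$
\|\D_{d,k}-\Y\|_F\geq|(\bm Q,\D_{d,k})|\geq\frac{c_1}{5\sqrt2}-ke^{-Lk/2}\geq\frac{c_1}8 .
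$$
The bound on $\gamma(s,d)$ follows from \eqref{eq:border} with $k=s-1$ and the continuity of $\Delta_k$. It is trivial for $s=1$.
\end{proof}

The real field is essential to this example. Average $(\sqrt{1-k/d}\,\e_0+\omega\sqrt{k/d}\,\e_1)^{\otimes d}$ over the $k$th roots of unity $\omega$. Only entries with $|S|$ divisible by $k$ remain, and after normalization the result is within $o(1)$ of $\D_{d,k}$ as $k\to\infty$.

\subsection{A tensor with explicit approximation errors}

Our second example has order linear in its rank and can be analyzed exactly. Let $\vv=(\e_0+\ii\e_1)/\sqrt2$ and
$$
\G_d=\e_0\otimes\re(\vv^{\otimes d})+\e_1\otimes\im(\vv^{\otimes d})\in(\R^2)^{\otimes(d+1)}.
$$
Up to scaling, this unit tensor represents the product of $d$ complex numbers as a real multilinear map. Write $b(n,k)=2^{-n}\sum_{l<k}\binom nl$ for the probability of fewer than $k$ heads in $n$ fair coin tosses.

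\begin{theorem}\label{thm:binom}
For all $d\geq1$ and $k\geq0$, we have $\Delta_k(\G_d)^2=1-b(d,k)$.
\end{theorem}

The case $k=1$ is known from the theory of orthogonal tensors \cite{LNSU}; see also \cite{AKU}. For a matrix, the gains $\Delta_k^2-\Delta_{k+1}^2$ are the squared singular values and never increase. For $\G_d$ they equal $2^{-d}\binom dk$, so almost all of the norm is captured in a window of width $O(\sqrt d)$ around $k=d/2$.

The lower bound uses a metric form of the substitution method \cite{BCS}. The same idea of excluding one candidate at a time underlies sequential nulling receivers in quantum optics \cite{NGT}.

\begin{lemma}\label{lem:exclude}
Let $\bm V=\bigotimes_{j=1}^d\vv_j$ and $\U_i=\bigotimes_{j=1}^d\uu_{ij}$, $i\in[k]$, have real or complex unit factors. Suppose that for each $i$ there are at least $n$ modes $j$ with $|\langle\uu_{ij},\vv_j\rangle|^2\leq1/2$. Then the projection of $\bm V$ onto the span of the $\U_i$ has squared norm at most $b(n,k)$.
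\end{lemma}

\begin{proof}
We use induction on $d$. The claim is trivial if $n=0$ or $k=0$, which covers $d=0$. Otherwise, delete the first factor of each $\U_i$. Let $\mathcal U$ be the span of all the resulting tensors, and $\mathcal U'$ the span of those with $i\geq2$.

If $|\langle\uu_{i1},\vv_1\rangle|^2>1/2$ for every $i$, the span of the $\U_i$ lies in $\C^{n_1}\otimes\mathcal U$, and induction applies with the same $n$. If not, we may assume that $p=|\langle\uu_{11},\vv_1\rangle|^2\leq1/2$. The span lies in the orthogonal sum $(\uu_{11}\otimes\mathcal U)\oplus(\uu_{11}^\perp\otimes\mathcal U')$. Hence the squared norm of the projection is at most
$$
p\,b(n-1,k)+(1-p)\,b(n-1,k-1)\leq\tfrac12b(n-1,k)+\tfrac12b(n-1,k-1)=b(n,k).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binom}]
Any $\Y\in\Sigma_k$ lies in $\R^2\otimes\mathcal U$, where $\mathcal U$ is spanned by $k$ real product tensors. The projection of $\G_d$ onto this space has the same norm as the projection of $\vv^{\otimes d}$ onto the complexification of $\mathcal U$. Every real unit vector $\uu\in\R^2$ has $|\langle\uu,\vv\rangle|^2=1/2$. Lemma \ref{lem:exclude} with $n=d$ therefore gives $\|\G_d-\Y\|_F^2\geq1-b(d,k)$.

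Conversely, $\G_d=\sum_l\bm g_l\otimes\D_{d,l}$ with $\|\bm g_l\|_2^2=2^{-d}\binom dl$. By \eqref{eq:border}, the sum over $l<k$ is a limit of tensors in $\Sigma_k$. Its squared error is $1-b(d,k)$.
\end{proof}

\section{Failure of TIHT in High Order}\label{sec:fail}

We now show that the thresholding rank in Theorem \ref{thm:conv} has to depend on the order. The operators below satisfy the TRIP on the whole tensor space, and the targets have factors of norm at most one.

\begin{theorem}\label{thm:fail}
Put $\delta_0=(1+c_0^2)^{-1/2}<1$. Let $\theta>0$ and $1/\sqrt2<\delta<1$. There are $K,\xi_0>0$, depending only on $\delta$ and $\theta$, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $\delta>\delta_0$, $r=1$, $s\geq1$ is arbitrary, and $d\geq Ks^5$; or
\item[(b)] $K\sqrt s\leq r\leq s$ and $d\geq Ks$.
\end{enumerate}
Then there are an order-$d$ tensor $\X\in S_{r,1}$ and an operator $\A$ with $\|\Id-\A^*\A\|_{2\to2}\leq\delta$ such that every run of TIHT on $\y=\A(\X)$, with thresholding rank $s$ and tolerance $\xi\leq\xi_0$, satisfies
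$$
|\langle\X^j,\X\rangle|\leq\theta\quad\text{and hence}\quad\|\X^j-\X\|_F\geq1-\theta\qquad\text{for all }j .
$$
\end{theorem}

We place one of the tensors of Section \ref{sec:gap} next to the target, where it acts as a decoy that uses up the available terms. Extra modes prevent a term from serving both. For $0\leq l\leq r$, let $\bm f_l=\e_l^{\otimes2n}\in(\R^{r+1})^{\otimes2n}$, where $\e_0,\dots,\e_r$ is the standard basis.

\begin{lemma}\label{lem:split}
Let $n\geq4s$, and let $\Y\in\Sigma_s$ be a tensor whose last $2n$ modes have dimension $r+1$. Let $\Y_l$ be its contraction with $\bm f_l$ in these modes. There are integers $s_0,\dots,s_r\geq0$ with sum at most $s$ such that $\Delta_{s_l}(\Y_l)\leq e^{-n/16}\|\Y\|_F$ for every $l$.
\end{lemma}

\begin{proof}
Write $\Y=\sum_{i=1}^s\bm T_i\otimes\U_i$ as a sum of product tensors, where $\U_i=\bigotimes_j\uu_{ij}$ occupies the last $2n$ modes and has unit factors. Assign $i$ to $l$ if $\langle\uu_{ij},\e_l\rangle^2>1/2$ in more than $n$ of these modes. No index is assigned twice. Let $s_l$ be the number of indices assigned to $l$.

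Let $\bm f_l'$ be the projection of $\bm f_l$ onto the orthogonal complement of the $\U_i$ not assigned to $l$. Lemma \ref{lem:exclude} and Hoeffding's inequality give $\|\bm f_l-\bm f_l'\|_F^2\leq b(n,s)\leq e^{-n/8}$. The contraction of $\Y$ with $\bm f_l'$ has rank at most $s_l$, and it lies within $e^{-n/16}\|\Y\|_F$ of $\Y_l$.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $0<g\leq1$, $(1+g^2)^{-1/2}<\delta<1$ and $\theta>0$. There is $\varepsilon\in(0,1)$, depending only on these numbers, with the following property. Let $1\leq p\leq r\leq s$ with $p-1\leq\varepsilon^2r$. Suppose that a unit tensor $\Z$ of order $d_0$ satisfies
$$
\Delta_s(\Z)<\varepsilon\quad\text{and}\quad\Delta_{s-p}(\Z)\geq g .
$$
Then the conclusion of Theorem \ref{thm:fail} holds with $\xi_0=\varepsilon$ in every order $d\geq d_0+C_\varepsilon s$.
\end{lemma}

\begin{proof}
For $\mu>0$, put
$$
\lambda=\frac{1+\mu}{1+g^2},\qquad t_*=\frac{\lambda g}{1+\lambda},\qquad\kappa=(1-\lambda)t_* .
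$$
As $\mu\to0$, the number $\kappa$ has a positive limit. We can therefore fix $\mu$ so that $\lambda\sqrt{1+g^2}\leq\delta$ and $4\mu\leq g\kappa$. Note that $2t_*\leq1$. We take $\varepsilon$ small in terms of $\mu$, $\kappa$ and $\theta$.

Let $n\geq4s$ be minimal with $\sqrt r\,e^{-n/16}\leq\varepsilon$, so that $2n\leq C_\varepsilon s$. With $\U$ a unit product tensor of the same format as $\Z$, define the orthonormal pair
$$
\hat\Z=\Z\otimes\bm f_0,\qquad\X=\frac1{\sqrt r}\sum_{l=1}^r\U\otimes\bm f_l\in S_{r,1}.
$$
Larger orders are reached by appending modes of dimension one. Let $\mathcal N$ vanish on the orthogonal complement of this pair, and let it have the matrix
$$
\lambda\begin{pmatrix}-1&-g\\-g&1\end{pmatrix}
$$
in the basis $(\hat\Z,\X)$. Its norm is $\lambda\sqrt{1+g^2}\leq\delta$. We set $\A=(\Id-\mathcal N)^{1/2}$.

\medskip\noindent\emph{The thresholding step.} Suppose that $\W=\alpha\hat\Z+\beta\X$ with $\alpha,\beta\in[0,1]$ and $g\alpha-\beta\geq\mu/2$. We claim that $\Y=\H_s(\W)$ satisfies
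\begin{equation}\label{eq:step}
|\langle\Y,\X\rangle|\leq8\varepsilon\quad\text{and}\quad|\langle\Y,\hat\Z\rangle-\alpha|\leq\sqrt{18\varepsilon}.
\end{equation}
Fix $\Z'\in\Sigma_s$ within $\varepsilon$ of $\Z$. Comparison with $\alpha\Z'\otimes\bm f_0$ gives
\begin{equation}\label{eq:compare}
\|\W-\Y\|_F^2\leq\beta^2+2\varepsilon^2,
\end{equation}
and in particular $\|\Y\|_F\leq4$. Apply Lemma \ref{lem:split}. If $s_0\leq s-p$, then
$$
\beta+2\varepsilon\geq\|\W-\Y\|_F\geq\|\alpha\Z-\Y_0\|_F\geq g\alpha-4\varepsilon,
$$
which is impossible for $\varepsilon<\mu/12$. So at most $p-1$ of $s_1,\dots,s_r$ are nonzero. Using Cauchy--Schwarz for these indices, and $\|\Y_l\|_F\leq4e^{-n/16}$ for the others, we get
$$
|\langle\Y,\X\rangle|\leq\frac1{\sqrt r}\sum_{l=1}^r\|\Y_l\|_F\leq4\sqrt{\frac{p-1}r}+4\sqrt r\,e^{-n/16}\leq8\varepsilon .
$$
The left side of \eqref{eq:compare} is at least $(\alpha-\langle\Y,\hat\Z\rangle)^2+(\beta-\langle\Y,\X\rangle)^2$. This gives the second half of \eqref{eq:step}.

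\medskip\noindent\emph{The iteration.} Let $t_j=\langle\X^j,\hat\Z\rangle$ and $x_j=\langle\X^j,\X\rangle$. We show by induction that $0\leq t_j\leq2t_*$ and $|x_j|\leq8\varepsilon$. This holds for $\X^0=\bm 0$. We have $\W^j=\X+\mathcal N(\X^j-\X)=\alpha\hat\Z+\beta\X$, where
$$
\alpha-t_*=-\lambda(t_j-t_*)-\lambda gx_j,\qquad g\alpha-\beta=\mu-(1+\mu)x_j .
$$
For small $\varepsilon$, the induction hypothesis gives $\kappa/2\leq\alpha\leq2t_*-\kappa/2$ and $\mu/2\leq g\alpha-\beta\leq2\mu$. Since $4\mu\leq g\kappa$, it follows that $\alpha,\beta\in[0,1]$. Now \eqref{eq:step} completes the induction, provided that $\sqrt{18\varepsilon}\leq\kappa/2$. Finally, we require $8\varepsilon\leq\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
For (a), apply Lemma \ref{lem:trap} with $g=c_0$, $p=r=1$ and $\Z=\D_{d_0,s-1}$, where $d_0=\lceil C_0s^5\rceil$. Its hypotheses follow from \eqref{eq:border} and Theorem \ref{thm:gap}, and are trivial for $s=1$.

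For (b), choose $g<1$ with $(1+g^2)^{-1/2}<\delta$, and let $\varepsilon$ be given by Lemma \ref{lem:trap}. Choose $L$ with $1/(2L^2)<\min(\varepsilon^2,1-g^2)$. Put $h=\lceil L\sqrt s\rceil$ and $p=2h$. If $K$ is large, then $p\leq\varepsilon^2r\leq s$. Take $\Z=\G_{2(s-h)}$. The corresponding binomial distribution has mean $s-h$ and variance at most $s/2$. Theorem \ref{thm:binom} and Chebyshev's inequality give
$$
\Delta_s(\Z)^2\leq\frac1{2L^2}<\varepsilon^2,\qquad\Delta_{s-p}(\Z)^2\geq1-\frac1{2L^2}\geq g^2,
$$
so Lemma \ref{lem:trap} applies.
\end{proof}

The near-optimality of $\H_s$ was used only in \eqref{eq:compare}, against multiples of one fixed tensor. Theorem \ref{thm:fail} therefore remains true if thresholding searches only over factors of norm at most $R$, as in \cite{GLMNQ}, provided that $R$ is large enough in terms of $s$, $\delta$ and $\theta$.

\section{Conclusion}\label{sec:conclude}

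In every fixed order, thresholding above the true CP-rank extends the guarantee for TIHT from $\delta<1/2$ to all $\delta<1$. Over the reals, the extra rank must grow with the order. For $\delta>1/\sqrt2$ no fixed multiple of the true rank suffices, and for $\delta$ near one a target of rank one can require $s$ of order at least $d^{1/5}$.

The quantitative picture is incomplete. The rank in Theorem \ref{thm:conv} is polynomial in $r$, but doubly exponential in a power of $d/(1-\delta)$, and we do not know whether $s=O_{d,\delta}(r)$ is enough. For $d=3$, our results place $\gamma(s,3)^2$ only between the matrix value $1/s$ and $O(1/\log\log s)$. The constant $c_0$ from our proof is very small, and Theorem \ref{thm:fail} treats the unit step size of \eqref{eq:iht}. Finally, both examples in Section \ref{sec:gap} depend on the factors being real. Whether consecutive ranks can stay a constant distance apart over $\C$ remains open.

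\end{document}
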